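# Robust Importance Weighting for General Convex Losses in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, the variance of importance weighting can be reduced by weighting only the residuals of a fitted regression. In empirical risk minimization this subtracts one loss from another. The objective stays convex for least squares and logistic regression, but for the absolute loss it is NP-hard to minimize. We ask how much of its statistical benefit a polynomial-time learner can keep.

We show that the variance reduction can be kept for every convex Lipschitz loss. With true weights, $d$ parameters and weighted residuals of size $\sigma$, a one-pass estimator has excess risk $\tilde{\mathcal O}(\sigma\sqrt{d/n_{tr}})+\mathcal O(n_{te}^{-1/2})$. For kernels with polynomial eigenvalue decay its rate is minimax optimal up to constants. The bias reduction behaves differently. Underestimated weights incur the usual product of errors, whereas for overestimated weights we prove a statistical query lower bound against that product.

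## 1 Introduction

A predictor is often fitted on one population and used on another. In the *covariate shift* model (Shimodaira, 2000), the two populations share the conditional law of the label but differ in their covariates, and only the training sample is labelled. One remedy reweights the training losses by an estimated density ratio, as in kernel mean matching (Huang et al., 2007; Yu and Szepesvári, 2012). Another imputes the test losses by regression. The first suffers from variance and the second from bias.

Lam, Li and Prusty (2020) combine the two by adding reweighted residuals to the imputed average. They motivate this as both variance reduction and bias reduction, and extend it to empirical risk minimization (ERM). Related objectives appear in doubly robust adaptation (Kato et al., 2023; Lee and Ma, 2025) and, without a shift, in prediction-powered inference (Angelopoulos et al., 2023). The two ERM examples of Lam et al., least squares and logistic regression, lead to convex programs because the residual loss is affine in the parameter. This fails for the absolute, quantile and hinge losses. Do the benefits survive for such losses if the learner must run in polynomial time?

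To describe what is available, take true weights, $d$ parameters, plentiful test data and weighted residuals bounded by $\sigma$. Weighted ERM has excess risk of order $n_{tr}^{-1/2}$, and imputation has order $\sigma$. A covering argument gives about $\sigma\sqrt{d/n_{tr}}$ for the exact minimizer of the combined objective. Treating that objective as approximately convex yields a polynomial-time method that loses a factor $d$ (Belloni et al., 2015). For black-box objectives at high accuracy this loss is essentially necessary (Risteski and Li, 2016). Bandit methods also have a $d^{3/2}$ dependence (Lattimore and György, 2023). Methods for convex sums of nonconvex functions, or for optimization with a proxy, require control of derivatives (Shalev-Shwartz, 2016; Woodworth et al., 2023), which a small residual does not provide.

In this paper we remove the factor $d$. Up to logarithms, the number of labels needed for excess risk $\epsilon\sigma$ falls from $d^3/\epsilon^2$ to $d/\epsilon^2$. We assume no smoothness, strong convexity, noise density or correct specification, and the residual needs only a second moment at each fixed parameter. For a kernel with eigenvalues at most $j^{-1/p}$, density ratio at most $B$ and root mean squared residual $s$, we obtain the optimal rate

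$$\min\{s,\ s^{1-p}\sqrt{B/n_{tr}}\}+n_{te}^{-1/2}.$$

To our knowledge, these are the first polynomial-time guarantees of this order for nonsmooth losses.

Our method draws on several known ideas. It queries the barycenter of a log-concave law, as do cutting-plane methods (Bertsimas and Vempala, 2004) and the density updates of Paes Leme et al. (2022). It runs exponential weights on curved surrogates (Hazan et al., 2007; van Erven and Koolen, 2016), with a log-determinant bound as in Kakade et al. (2005). Linearized control variates appear in Johnson and Zhang (2013), and truncated loss models in Asi and Duchi (2019). The new ingredient is a surrogate that curves on one side only. Its cost depends on the value of the residual, however large the residual's gradient is.

Section 2 gives the setting and explains the obstacle. Section 3 presents the estimator and its optimality. Section 4 treats inexact weights, and Section 5 concludes. Proofs are in the Appendix.

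## 2 Background and Motivation

We observe independent i.i.d. samples of $n_{tr}$ pairs $(x_j^{tr},y_j^{tr})$ from $P_{tr}$ and $n_{te}$ covariates $x_i^{te}$ from $P_{te}$, with $n_{tr},n_{te}\ge4$.

**Assumption 1.** The conditional law of $Y$ given $X$ is the same under $P_{tr}$ and $P_{te}$, and the covariate density ratio $\beta=dP_{te}/dP_{tr}$ exists.

**Assumption 2.** The parameter set $\mathcal D$ is a nonempty closed convex subset of the unit ball of a separable Hilbert space $\mathcal H$. The loss $l'(x,y;\theta)$ and the imputed loss $\hat l(x;\theta)$ are integrable, and convex in $\theta\in\mathcal D$. They have measurable subgradient selections $\nabla l'$ and $\nabla\hat l$ of norm at most $1$.

**Assumption 3.** The imputed loss $\hat l$ and a weight function $\hat\beta(x)\in[0,B]$ are fixed, or fitted on separate data on which we condition.

The unit bounds in Assumption 2 are normalizations. A convex Lipschitz penalty can be included in both losses.

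### 2.1 Preliminaries and Existing Approaches

Put $l(x;\theta)=\mathbb E[l'(x,Y;\theta)\mid X=x]$ and $F(\theta)=\mathbb E_{te}\,l(X;\theta)$. Let $\theta^\star$ minimize $F$ over $\mathcal D$. With the residual loss $R=l'-\hat l$, the objective of Lam et al. is

$$V_R(\theta)=\frac1{n_{tr}}\sum_j\hat\beta(x_j^{tr})R(x_j^{tr},y_j^{tr};\theta)+\frac1{n_{te}}\sum_i\hat l(x_i^{te};\theta).\tag{1}$$

Weighted ERM is the case $\hat l=0$, and imputation is the case $\hat\beta=0$. The bias of (1) is $\mathbb E_{tr}[(\hat\beta-\beta)(l-\hat l)]$, a product of two errors. Its first term has variance at most $\sigma^2/n_{tr}$, where $\sigma>0$ is any number with

$$\sup_{\theta\in\mathcal D}\mathbb E_{tr}\big[\hat\beta(X)^2R(X,Y;\theta)^2\big]\le\sigma^2.\tag{2}$$

Our main example uses a feature map with $\|\Phi(x)\|\le1$, a fitted predictor $\hat g$ and a convex 1-Lipschitz function $\ell$:

$$l'(x,y;\theta)=\ell(y-\langle\theta,\Phi(x)\rangle),\qquad \hat l(x;\theta)=\ell(\hat g(x)-\langle\theta,\Phi(x)\rangle).\tag{3}$$

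Here $|R|\le|y-\hat g(x)|$. The predictor $\hat g$ is arbitrary and may be far more accurate than any member of $\mathcal D$.

### 2.2 Motivation

**Loss of Convexity:** Take (3) with the absolute loss, $\mathcal D=[-d^{-1/2},d^{-1/2}]^d$, $\hat g=0$, $\hat\beta=1$ and zero test features. For each edge $\{i,j\}$ of a graph, include two training points with features $\pm(e_i-e_j)/2$ and label $1$. Their residual losses sum to $2-|\theta_i-\theta_j|$. Minimizing (1) on arbitrary samples therefore solves MAX-CUT.

**Small Residuals with Large Gradients:** A stochastic subgradient method would use

$$\xi(x,y;\theta)=\hat\beta(x)\big(\nabla l'(x,y;\theta)-\nabla\hat l(x;\theta)\big).$$

For the absolute loss this has full size whenever the prediction lies between $y$ and $\hat g(x)$, however close those two numbers are. The usual analysis therefore sees no variance reduction.

**A One-Sided Bound:** For $\theta\in\mathcal D$, suppress $(x,y)$ and define

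$$M=l'(\theta^\star)-l'(\theta)-\langle\nabla\hat l(\theta),\theta^\star-\theta\rangle .$$

Convexity of $l'$ and of $\hat l$ give, respectively,

$$\hat\beta M\ge\langle\xi(\theta),\theta^\star-\theta\rangle,\qquad M\ge R(\theta^\star)-R(\theta).\tag{4}$$

Thus the linear model lies below a quantity whose negative part is as small as the residuals. We can afford to flatten the negative side of the linear model. At the barycenter of a log-concave law, this flattening also pays for the fluctuations on the positive side.

## 3 Barycentric Estimator

Define

$$\phi(t)=\begin{cases}t,&t\ge0,\\[2pt] \log\dfrac{1-3t}{1-4t},&t<0.\end{cases}\tag{5}$$

The estimator takes as input $\sigma$ from (2) and a number $\Gamma$ such that

$$\log\det\Big(I+\sigma^{-2}\int\mathbb E_{tr}[\xi(\theta)\otimes\xi(\theta)]\,\nu(d\theta)\Big)\le\Gamma\tag{6}$$

for every probability measure $\nu$ on $\mathcal D$. The number $\Gamma$ acts as a dimension, and explicit choices are given below. Set

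$$n=\lfloor n_{tr}/4\rfloor,\quad m=\lfloor n_{te}/4\rfloor,\quad N=n+m,\quad \lambda=\Big(\frac{\sigma^2\Gamma}{n}+\frac1m\Big)^{1/2},\quad T=\frac{7\sigma^2}{\lambda n}.$$

Draw a schedule of $N$ rounds. Each is independently a training round with probability $n/N$, and a test round otherwise. Redraw the schedule if it needs more points than either sample contains. Starting from $W_0=0$, round $k$ proceeds as follows.

1. Let $\mu_k$ be the mean of the density
$$\pi_k(\theta)\propto\exp\Big(-\frac{\lambda\|\theta\|^2/2+W_{k-1}(\theta)}{T}\Big)$$
on the span of the earlier vectors $\xi_i,h_i$ from step 3, with $\mu_1=0$. Compute a Monte Carlo approximation $u_k$ such that $\mathbb E\|u_k-\mu_k\|\le\lambda/(2B+5)$ given the past.

2. Let $\theta_k$ be the projection of $u_k$ onto $\mathcal D$. Let $z_k$ be the unit vector along $u_k-\theta_k$, or zero if $u_k=\theta_k$.

3. In a training round, take a fresh training pair $(x,y)$ and set
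$$\xi_k=\xi(x,y;\theta_k),\qquad S_k(\theta)=T\phi\Big(\frac{\langle\xi_k,\theta-u_k\rangle}{nT}\Big).$$
In a test round, take a fresh test covariate $x$ and set
$$h_k=\nabla\hat l(x;\theta_k)+4z_k,\qquad S_k(\theta)=\frac{\langle h_k,\theta-u_k\rangle}{m}.$$
Put $W_k=W_{k-1}+S_k$.

The output is $\hat\theta=N^{-1}\sum_k\theta_k\in\mathcal D$. Each $\pi_k$ is strongly log-concave in at most $N$ dimensions. We count real arithmetic, random draws, subgradients, projections and vector operations in $\mathcal H$ at unit cost. In example (3) with $\mathcal D$ the unit ball, all vectors lie in the span of the training and test features, so kernel evaluations suffice.

Errors in the weights enter through

$$b_-=\sup_{\theta\in\mathcal D}\mathbb E_{tr}\big[(\beta-\hat\beta)_+\,|l(X;\theta)-\hat l(X;\theta)|\big],\qquad b_+=\mathbb E_{tr}(\hat\beta-\beta)_+ .$$

**Theorem 1.** *Under Assumptions 1–3, (2) and (6),*

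$$\mathbb EF(\hat\theta)-F(\theta^\star)\le32\Big(\frac{\sigma^2\Gamma}{n}+\frac1m\Big)^{1/2}+4b_-+8b_+ .$$

*The expected running time is polynomial in $n_{tr}$, $n_{te}$, $B$ and $\sigma+1/\sigma$.*

**Corollary 1.** *Suppose the true weights $\beta\le B$ are known.*

*(a) If $\dim\mathcal H=d$, then $\hat\beta=\beta$ and $\Gamma=d\log(1+4B/(d\sigma^2))$ give*

$$\mathbb EF(\hat\theta)-F(\theta^\star)=\mathcal O\bigg(\sigma\sqrt{\frac{d}{n_{tr}}\log\Big(1+\frac{4B}{d\sigma^2}\Big)}+\frac1{\sqrt{n_{te}}}\bigg).$$

*(b) In example (3), suppose $\mathbb E_{te}(Y-\hat g(X))^2\le s^2$ with $0<s\le1$. Suppose also that the $j$th eigenvalue of $\mathbb E_{te}[\Phi\otimes\Phi]$ is at most $j^{-1/p}$, with $0<p<1$. Take $\hat\beta=\beta$ if $n_{tr}\ge Bs^{-2p}$, and $\hat\beta=0$ otherwise. Then, with $\sigma$ and $\Gamma$ chosen from $s,p,B$,*

$$\mathbb EF(\hat\theta)-F(\theta^\star)\le C_p\bigg(\min\Big\{s,\ s^{1-p}\sqrt{\frac B{n_{tr}}}\Big\}+\frac1{\sqrt{n_{te}}}\bigg).\tag{7}$$

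Three comments are in order. First, with true weights $\Gamma=4B/\sigma^2$ is admissible in every dimension. The theorem therefore always recovers the usual training term $\sqrt{B/n_{tr}}$.

Second, the gain can be polynomial. If $B$ is fixed, $s=n_{tr}^{-1/2}$ and test data are plentiful, weighting and imputation each guarantee $n_{tr}^{-1/2}$, while (7) gives $n_{tr}^{-1+p/2}$.

Third, the dependence of the running time on $1/\sigma$ is harmless. Replacing $\hat\beta$ by zero increases $b_-$ by at most $\sigma$, so when $\sigma<n_{te}^{-1/2}$ the training sample can be discarded.

No amount of computation improves (7).

**Theorem 2.** *Take the absolute loss in (3), with $\Phi(x)=x$ and with the covariate space and $\mathcal D$ both equal to the unit ball of the sequence space $\ell^2$. Let $B\ge1$ and $n_{te}\ge n_{tr}/B$. For every estimator that is given $\beta$, $\hat g$ and both samples, some problem satisfying the conditions of Corollary 1(b) has expected excess risk at least*

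$$c\Big(\min\{s,\ s^{1-p}\sqrt{B/n_{tr}}\}+n_{te}^{-1/2}\Big),$$

*where $c>0$ is universal.*

## 4 Inexact Weights

Theorem 1 treats the two signs of the weight error differently. Underestimation is multiplied by the regression error, as in the bias of (1), while overestimation is not. It therefore helps to lower the weights deliberately.

**Corollary 2.** *Let $2\le q\le\infty$. Suppose $\tilde\beta(x)\in[0,B]$ and*

$$\|\tilde\beta-\beta\|_{L^q(P_{tr})}\le\varepsilon,\qquad \sup_{\theta\in\mathcal D}\|l(\cdot;\theta)-\hat l(\cdot;\theta)\|_{L^2(P_{tr})}\le\eta,$$

*where $\varepsilon>0$ and $0<\eta\le1$. With $\hat\beta=(\tilde\beta-\varepsilon\eta^{-1/q})_+$, the bias terms in Theorem 1 total at most $16\,\varepsilon\,\eta^{1-1/q}$.*

Uniformly accurate weights thus give the full product $\varepsilon\eta$ in polynomial time. The bias of (1) is at most $\varepsilon\eta$ already for $q=2$. The next result shows a computational barrier to matching this for any finite $q$.

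A *statistical query algorithm* (Kearns, 1998) adaptively submits $[-1,1]$-valued functions of a training pair or of a test covariate. It receives their expectations up to an adversarial error $\tau$, called the tolerance. This models access to about $\tau^{-2}$ observations through averages.

**Theorem 3.** *Fix $0<\delta\le1/20$ and $0<c<1/4$, and put $s=\delta/(2\sqrt d)$. For large $d$ there is a family of problems (3) with the absolute loss, $\mathcal D$ the unit ball of $\mathbb R^d$, $\hat g=0$ and $\hat\beta=1$, with the following properties.*

*(a) We have $|Y-\hat g(X)|=s$, $\beta\le1+\delta$, and $\|\hat\beta-\beta\|_{L^q(P_{tr})}\le\delta^{1/q}$ for $2\le q<\infty$.*

*(b) If $n_{tr},n_{te}\ge d/\delta^4$, an exact minimizer of (1) has expected excess risk at most $52\,\delta s$.*

*(c) Every randomized statistical query algorithm that makes at most $\exp(d^c/10)$ queries of tolerance $d^{2c-1}$ and outputs a point of $\mathcal D$ has excess risk at least $s/2$ with probability $1-o(1)$, for some problem in the family and some valid answers.*

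So a linear number of observations lets the exact minimizer reduce the error $s$ by an arbitrarily large constant factor. Efficient statistical query algorithms cannot do so even with the accuracy of $d^{2-4c}$ observations. Given the true weights, Theorem 1 with $\sigma^2\Gamma=4B$ attains $\mathcal O(\delta s)$ on the same problems at the sample sizes in (b).

## 5 Conclusion

The two motivations for reweighting residuals have different computational costs. Variance reduction is available in polynomial time for every convex Lipschitz loss. Full bias reduction is available when the weights are underestimated or uniformly accurate, and meets a statistical query barrier when they are accurate only on average.

Several questions remain. Our bounds hold in expectation, and the finite-dimensional one contains a logarithm. Assumption 3 excludes weights computed from the very points being weighted. Theorem 3 does not address quadratic or larger sample sizes, nor the best exponent in Corollary 2. Finally, the polynomial running time has high degree, and we have not tested the method numerically.

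## 6 Appendix

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

### 6.1 Preliminaries

We use three published facts.

**(F1)** Linear images of log-concave laws are log-concave. A real random variable $U$ with a log-concave density has a log-concave survival function and satisfies Grünbaum's inequality $P(U>\mathbb EU)\ge1/e$ (see Lovász and Vempala, 2007).

**(F2)** If $f$ is $a$-strongly convex on $\mathbb R^r$, the density proportional to $e^{-f}$ has covariance at most $a^{-1}I$ (Brascamp and Lieb, 1976). Applying this to its exponential tilts gives
$$\log\mathbb Ee^{\langle v,\theta-\mathbb E\theta\rangle}\le\|v\|^2/(2a).$$

**(F3)** Suppose also that $\nabla f$ is $L$-Lipschitz. Consider the iteration $\theta\leftarrow\theta-h\nabla f(\theta)+\sqrt{2h}\,G$, with fresh standard Gaussians $G$ and $h\le1/L$. After $j$ steps its Wasserstein-2 distance from that density is at most
$$(1-ah)^jw_0+2(L/a)\sqrt{hr},$$
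where $w_0$ is the initial distance (Dalalyan, 2017, Theorem 1).

**Lemma 1.** *The function $\phi$ in (5) is convex, nondecreasing and 1-Lipschitz. Its derivative is 7-Lipschitz, and $\phi(t)\le t+\frac72t_-^2$. For every log-concave random variable $U$ with mean zero,*

$$\mathbb Ee^{-\phi(U)}\le1 .$$

*Proof.* For $t<0$,

$$\phi'(t)=\frac1{(1-3t)(1-4t)}\in(0,1),\qquad \phi''(t)=\phi'(t)\Big(\frac3{1-3t}+\frac4{1-4t}\Big)\in(0,7).$$

Since $\phi(0)=0$ and $\phi'(0)=1$, the deterministic claims follow.

The last claim is trivial if $U=0$. Otherwise put $a=\mathbb EU_+=\mathbb EU_->0$ and $\alpha=P(U>0)$. By (F1), $\alpha\ge1/3$. We have the identity

$$e^{-\phi(U)}-1=\frac{U_-}{1+3U_-}-(1-e^{-U_+}).$$

By Jensen's inequality, the first term has mean at most $a/(1+3a)$.

For the second term, compare $H(t)=P(U>t)$ with $H_0(t)=\alpha e^{-\alpha t/a}$ on $[0,\infty)$. Both integrate to $a$. The function $\log(H/H_0)$ is concave and vanishes at zero. Hence, for some $t_0$, the difference $H-H_0$ is nonnegative before $t_0$ and nonpositive after it. It follows that $\int_0^\infty(e^{-t}-e^{-t_0})(H-H_0)\,dt\ge0$, and so

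$$\mathbb E(1-e^{-U_+})=\int_0^\infty e^{-t}H\,dt\ge\int_0^\infty e^{-t}H_0\,dt=\frac a{1+a/\alpha}\ge\frac a{1+3a}.\qquad\square$$

### 6.2 Potential Estimates

In this subsection we analyze an *ideal run*, which has an unlimited supply of data and never redraws its schedule. Let $\mathcal F_k$ contain everything up to and including the computation of $u_k$. The type of round $k$ and its observation are independent of $\mathcal F_k$.

We have $\|\xi_k\|\le2B$ and $\|h_k\|\le5$. Integration by parts gives $\lambda\mu_k=-\mathbb E_{\pi_k}\nabla W_{k-1}$, so

$$\|\mu_k\|\le N(2B+5)/\lambda.\tag{8}$$

In particular, the expectations below are finite.

**Lemma 2.** *In the ideal run, $-\mathbb EW_N(\theta^\star)\le14\lambda$.*

*Proof.* Fix a realization. Let $E$ be the span of $\theta^\star$ and all the vectors $\xi_k,h_k$. Define

$$Z_k=\int_Ee^{-W_k/T}\,d\mathcal N\big(0,(T/\lambda)I_E\big),\qquad Z_0=1 .$$

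Extending $\pi_k$ to $E$ by the same formula only adds independent centered Gaussian coordinates. Its mean is therefore still $\mu_k$, and $Z_k/Z_{k-1}=\mathbb E_{\pi_k}e^{-S_k/T}$.

In a training round, $\langle\xi_k,\theta-\mu_k\rangle/(nT)$ is centered and log-concave under $\pi_k$. Lemma 1, including the Lipschitz bound, gives

$$T\log\frac{Z_k}{Z_{k-1}}\le\frac{2B}{n}\|u_k-\mu_k\|.$$

In a test round, (F2) with $a=\lambda/T$ gives

$$T\log\frac{Z_k}{Z_{k-1}}\le\frac{25}{2\lambda m^2}+\frac5m\|u_k-\mu_k\|.$$

The two types have probabilities $n/N$ and $m/N$. Summing and using the accuracy of $u_k$, we get

$$\mathbb E[T\log Z_N]\le\frac{25}{2\lambda m}+\lambda.\tag{9}$$

For a lower bound on $Z_N$, let

$$A=\frac7{n^2T}\sum_{k\text{ training}}\xi_k\otimes\xi_k=\frac{\lambda}{n\sigma^2}\sum_{k\text{ training}}\xi_k\otimes\xi_k .$$

Because $\phi'$ is 7-Lipschitz,

$$W_N(\theta^\star+v)\le W_N(\theta^\star)+\langle\nabla W_N(\theta^\star),v\rangle+\tfrac12\langle v,Av\rangle.$$

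Substitute $\theta=\theta^\star+v$ in $Z_N$. A linear term in the exponent can only increase a centered Gaussian integral, so

$$T\log Z_N\ge-W_N(\theta^\star)-\frac\lambda2\|\theta^\star\|^2-\frac T2\log\det(I+A/\lambda).\tag{10}$$

The operator $\mathbb E[I+A/\lambda]$ is the one in (6), with $\nu$ the average of the laws of the $\theta_k$. By concavity, $\mathbb E\log\det(I+A/\lambda)\le\Gamma$. Combining (9) and (10),

$$-\mathbb EW_N(\theta^\star)\le\frac{3\lambda}2+\frac1{2\lambda}\Big(\frac{7\sigma^2\Gamma}n+\frac{25}m\Big)\le14\lambda.\qquad\square$$

**Lemma 3.** *If $b_+\le1/2$, then in the ideal run*

$$N\,\mathbb E[S_k(\theta^\star)\mid\mathcal F_k]\le F(\theta^\star)-F(\theta_k)+2\lambda+2b_-+4b_+ .$$

*Proof.* Condition on $\mathcal F_k$. Put $\rho=\|u_k-\theta_k\|$, and let $M$ be as in Section 2.2 with $\theta=\theta_k$. The left side equals $I_{tr}+I_{te}$, where

$$I_{tr}=\mathbb E_{tr}\Big[nT\phi\Big(\frac{\langle\xi(\theta_k),\theta^\star-u_k\rangle}{nT}\Big)\Big],\qquad I_{te}=\mathbb E_{te}\langle\nabla\hat l(\theta_k)+4z_k,\theta^\star-u_k\rangle.$$

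By the first inequality in (4), $\langle\xi(\theta_k),\theta^\star-u_k\rangle\le\hat\beta M+2\hat\beta\rho$. Lemma 1 then gives

$$I_{tr}\le\mathbb E_{tr}[\hat\beta M]+\frac7{2nT}\mathbb E_{tr}[\hat\beta^2M_-^2]+2\rho\,\mathbb E_{tr}\hat\beta .$$

By the second inequality in (4), $M_-\le|R(\theta^\star)|+|R(\theta_k)|$. Hence $\mathbb E_{tr}[\hat\beta^2M_-^2]\le4\sigma^2$. Also $\mathbb E_{tr}\hat\beta\le1+b_+\le3/2$. Using the value of $T$,

$$I_{tr}\le\mathbb E_{tr}[\hat\beta M]+2\lambda+3\rho.\tag{11}$$

The projection property gives $\langle z_k,\theta^\star-u_k\rangle\le-\rho$. Since $\|\nabla\hat l\|\le1$,

$$I_{te}\le\mathbb E_{te}\langle\nabla\hat l(\theta_k),\theta^\star-\theta_k\rangle-3\rho.\tag{12}$$

By Assumption 1,

$$\mathbb E_{tr}[\beta M]+\mathbb E_{te}\langle\nabla\hat l(\theta_k),\theta^\star-\theta_k\rangle=F(\theta^\star)-F(\theta_k).\tag{13}$$

It remains to replace $\hat\beta$ by $\beta$. Let $\bar M(x)=\mathbb E[M\mid X=x]$. We have $\bar M\le2\|\theta^\star-\theta_k\|\le4$. Taking conditional expectations in (4),

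$$-\bar M(x)\le|(l-\hat l)(x;\theta^\star)|+|(l-\hat l)(x;\theta_k)|.$$

Separating the two signs of $\hat\beta-\beta$ gives $\mathbb E_{tr}[(\hat\beta-\beta)\bar M]\le4b_++2b_-$. Together with (11)–(13), this proves the lemma. $\square$

### 6.3 Main Proofs

**Proof of Theorem 1.** The excess risk on $\mathcal D$ is at most $2$, so we may assume $b_+\le1/2$. Average Lemma 3 over $k$, then apply Lemma 2 and the convexity of $F$. In the ideal run this gives

$$\mathbb EF(\hat\theta)-F(\theta^\star)\le16\lambda+2b_-+4b_+ .$$

By Markov's inequality, the schedule overruns each sample with probability at most $1/4$. The actual estimator has the law of the ideal run conditioned on neither overrun, an event of probability at least $1/2$. The excess risk is nonnegative, so this conditioning at most doubles its expectation. That proves the bound.

For the running time, only step 1 needs an argument. We have $\pi_k\propto e^{-f}$ in dimension at most $N$. The constants in (F2) and (F3) satisfy

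$$\frac1a=\frac T\lambda\le7\sigma^2m,\qquad \frac La\le1+\frac{4B^2N}{n\sigma^2}.$$

Start the iteration of (F3) at zero. By (8) and (F2), its initial distance is at most $N(2B+5)/\lambda+\sqrt{N/a}$. Put $\epsilon_0=\lambda/(2B+5)$, and note that $\lambda\ge m^{-1/2}$. Polynomially many steps then bring the distance below $\epsilon_0/2$.

Let $u_k$ be the average of $J$ independent such chains. Couple each chain optimally to an exact draw from $\pi_k$. By (F2),

$$\mathbb E\|u_k-\mu_k\|\le\epsilon_0/2+\sqrt{N/(aJ)},$$

so a polynomial $J$ suffices. $\square$

**Proof of Corollary 1.** With $\hat\beta=\beta$, both bias terms vanish and $\mathbb E_{tr}\|\xi\|^2\le4\mathbb E_{tr}\beta^2\le4B$. Part (a) follows from $\log\det(I+Q)\le d\log(1+\operatorname{tr}Q/d)$ for $Q\succeq0$.

For (b), take $\sigma^2=Bs^2$. The vector $\xi$ is $\beta\Phi$ times a scalar of modulus at most $2$. Thus $\mathbb E_{tr}[\xi\otimes\xi]\preceq4B\,\mathbb E_{te}[\Phi\otimes\Phi]$, and the left side of (6) is at most

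$$\sum_{j\ge1}\log\Big(1+\frac{4j^{-1/p}}{s^2}\Big)\le\Big(\frac4{s^2}\Big)^p\int_0^\infty\log(1+t^{-1/p})\,dt .$$

The integral is finite, which gives the training term $C_ps^{1-p}\sqrt{B/n_{tr}}$. With $\hat\beta=0$, take $\sigma=1$ and $\Gamma=0$. Then $b_+=0$ and $b_-\le s$. $\square$

**Proof of Corollary 2.** Put $t=\varepsilon\eta^{-1/q}\ge\varepsilon$. Since $(\beta-\hat\beta)_+\le|\tilde\beta-\beta|+t$, Cauchy–Schwarz gives $b_-\le(\varepsilon+t)\eta\le2\varepsilon\eta^{1-1/q}$. For finite $q$,

$$b_+=\mathbb E_{tr}(\tilde\beta-\beta-t)_+\le\varepsilon^qt^{1-q}=\varepsilon\eta^{1-1/q}.$$

For $q=\infty$, $b_+=0$. $\square$

**Proof of Theorem 2.** We give one construction for each term. In both, the training covariate has the test law with probability $1/B$ and is otherwise zero, where $Y=\hat g(0)$. Thus $\beta=B$ on the test support. For $\epsilon\le1/2$, the Kullback–Leibler divergence between signs with means $\epsilon$ and $-\epsilon$ is at most $3\epsilon^2$.

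*Training term.* Let $k=\lfloor s^{-2p}\rfloor$, and let the test covariate be uniform on $\{s\sqrt k\,e_i:i\le k\}$. These points lie in the unit ball. The $k$ nonzero eigenvalues equal $s^2\le k^{-1/p}$.

Take $\hat g=0$. For $\omega\in\{\pm1\}^k$, let $Y=\pm s$ have mean $\omega_i\epsilon s$ at the $i$th point, where $\epsilon=\frac13\min\{1,\sqrt{Bk/n_{tr}}\}$. The parameter $\omega/\sqrt k$ predicts every conditional median. Each coordinate with $\omega_i\theta_i\le0$ adds at least $\epsilon s/k$ to the excess risk.

Changing one $\omega_i$ changes the data law by a divergence of at most $3n_{tr}\epsilon^2/(Bk)\le1/3$. By Pinsker's inequality, under uniform $\omega$ each sign is missed with probability at least $1/4$. The Bayes excess risk is therefore at least $\epsilon s/4$. Since $k\ge s^{-2p}/2$, this has the required order.

*Test term.* Take $Y=\hat g=1$. Let the test covariate be $\pm e_1$ with mean $\omega\epsilon e_1$, where $\omega=\pm1$ and $\epsilon=1/(5\sqrt{n_{te}})$. Then $F(\theta)=1-\omega\epsilon\theta_1$, and $\beta$ does not depend on $\omega$.

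The two data laws have divergence at most $3(n_{te}+n_{tr}/B)\epsilon^2<1/3$. The same argument gives Bayes excess risk at least $\epsilon/4$. The larger of the two bounds proves the theorem. $\square$

**Proof of Theorem 3.** We use the moment-matching method of Diakonikolas et al. (2017).

*Construction.* Put $\kappa=(1-\delta^2)/(\delta^{-4}-\delta^2)\le\delta^4$. Define a law $A_0$ as follows. With probability $1-\kappa$ the value is $\delta$. Otherwise it is $\pm\delta^{-2}$, with conditional mean $\delta$. The first three moments of $A_0$ are $(\delta,1,\delta)$.

Let $A_1$ draw from $A_0$ with probability $1/(1+\delta)$ and otherwise equal $-1$. Its first three moments are $(0,1,0)$.

Draw $w_0$ from $A_1$ for training and from $A_0$ for testing. Put

$$w=\sqrt{1-\delta^4}\,w_0+\delta^2Z,\qquad X=\zeta wv+G,\qquad Y=s\zeta .$$

Here $v$ is an unknown unit vector, $Z$ is uniform on $[-\sqrt3,\sqrt3]$, $\zeta$ is a uniform sign and $G$ is standard Gaussian on $v^\perp$. All draws are independent. Take $\Phi(x)=x/\max\{\|x\|,2\sqrt d\}$.

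*Part (a).* The event $w_0=-1$ coincides with $|\langle v,X\rangle|\in[1/2,2]$. The test law is the training law conditioned on its complement, so Assumption 1 holds. The ratio $\beta$ is $0$ on this event and $1+\delta$ off it. Hence

$$\mathbb E_{tr}|1-\beta|^q=\frac{\delta+\delta^q}{1+\delta},$$

which is at most $\delta$ for $q\ge2$ and at most $2\delta$ for $q=1$.

*Part (b).* Since $|R|\le s$, the bias of (1) is at most $2\delta s$ uniformly in $\theta$. As functions of the prediction, $R-s$ and $\hat l$ vanish at zero and have Lipschitz constants $2$ and $1$. Symmetrization and contraction give

$$\mathbb E\sup_{\theta\in\mathcal D}|V_R(\theta)-\mathbb EV_R(\theta)|\le\frac8{\sqrt{n_{tr}}}+\frac4{\sqrt{n_{te}}}\le24\delta s .$$

A minimizer has excess risk at most $2\sup_\theta|V_R-F|$, whose mean is at most $52\delta s$.

*Part (c).* We first show that a good parameter must correlate with $v$. Since $w$ is bounded independently of $d$, Gaussian concentration gives $\mathbb E\|\Phi(X)-X/(2\sqrt d)\|=o(s)$. Under the test law,

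$$\mathbb E|w_0-\delta|\le\kappa(\delta^{-2}+\delta)\le2\delta^2,\qquad \mathbb E|w-w_0|\le\delta^4+\delta^2\le2\delta^2 .$$

Consequently $F(v)\le4\delta s+o(s)\le s/5+o(s)$. On the other hand, $|Y-t|\ge s-\zeta t$ and $\mathbb E_{te}[\zeta X]=\sqrt{1-\delta^4}\,\delta v$. Thus every $\theta\in\mathcal D$ with $\langle\theta,v\rangle\le1/4$ has $F(\theta)\ge3s/4-o(s)$. For large $d$, its excess risk is at least $s/2$.

Next consider the null law under which $X$ is standard Gaussian and independent of $\zeta$. Let $L_v$ be the likelihood ratio, against this null, of either the training pair or the test covariate. It is a function of $\zeta\langle v,X\rangle$ in the first case and of $\langle v,X\rangle$ in the second.

In both cases that scalar has moments $(0,1,0)$ under the alternative, and a bounded density with compact support. Therefore $\|L_v-1\|_2^2\le\chi$ under the null, for a constant $\chi=\chi(\delta)$. The expansion of $L_v-1$ in orthonormal Hermite polynomials starts at degree four. Writing $a_j$ for its coefficients,

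$$\langle L_v-1,L_{v'}-1\rangle=\sum_{j\ge4}a_j^2\langle v,v'\rangle^j\le\chi|\langle v,v'\rangle|^4.\tag{14}$$

By Hoeffding's inequality and a union bound over random sign vectors, there is a set $\mathcal V$ of $\lfloor\exp(d^c/8)\rfloor$ unit vectors with pairwise inner products at most $d^{(c-1)/2}$ in modulus. This set indexes our family.

Let $\tau=d^{2c-1}$ and fix a query $\psi$. Let $J$ be the set of $v\in\mathcal V$ with $\langle\psi,L_v-1\rangle>\tau$. Cauchy–Schwarz and (14) give

$$|J|^2\tau^2\le\Big\|\sum_{v\in J}(L_v-1)\Big\|_2^2\le\chi|J|+\chi|J|^2d^{2c-2}.$$

For large $d$, this implies $|J|\le2\chi/\tau^2$. The same bound holds for $-\psi$. A similar calculation, applied to the vectors $v$ themselves, shows that a fixed $\theta\in\mathcal D$ has $\langle\theta,v\rangle>1/4$ for at most $32$ members of $\mathcal V$.

Let the oracle return the null expectation whenever that is a valid answer, and the true expectation otherwise. Fix the algorithm's randomness and run it with null answers. For all but

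$$4\chi\tau^{-2}\exp(d^c/10)+32=o(|\mathcal V|)$$

vectors $v$, every answer is valid and the output satisfies $\langle\theta,v\rangle\le1/4$. Averaging over the randomness yields a $v$ for which the excess risk is at least $s/2$ with probability $1-o(1)$. $\square$
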